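# No Combinatorial Dimension Characterizes the Sample Complexity of PAC Learning with Query Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In PAC learning with query feedback, the learner may ask one question about each training example: whether its label lies in a set chosen from a fixed family. Hutton, Melrod and Shao introduced the query dimension $D$, placed the sample complexity between $\Omega(D/\varepsilon)$ and $\widetilde O(D^2/\varepsilon)$, and asked for a characterization valid for arbitrary query families. We prove that no combinatorial dimension can narrow this quadratic gap. For every large $n$ we construct a finite label set and a query family with the following property. For every $s$, there are two finite classes that have exactly the same restrictions to at most $s$ instances, and whose sample complexities are $\widetilde O(n/\varepsilon)$ and $\Omega(n^2/\varepsilon)$. More generally, no parameter defined by first-order sentences about instances and hypotheses determines the sample complexity with an exponent smaller than two. The query dimension is therefore optimal among all such parameters, up to logarithmic factors.

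## 1 Introduction

The sample complexity of a learning problem can usually be read off from small configurations inside the hypothesis class. For multiclass classification, these configurations are the pseudo-cubes that define the DS dimension [4, 7, 17]. Under bandit feedback, where the learner is told only whether its guess was correct [6], they are the pseudo-boxes that define the bandit DS dimension [9]. In both cases, a class that needs $m$ examples at constant accuracy has a restriction to $O(m)$ instances that needs nearly as many.

Hutton, Melrod and Shao [14] recently extended the bandit model to *query feedback*. There is a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ with $K$ labels and a family $\mathcal Q\subseteq 2^{\mathcal Y}$ of permitted queries. For each random instance, the learner selects one set from $\mathcal Q$ and is told whether the target label belongs to it. They defined a query dimension $D$ and showed that the number of rounds needed for error $\varepsilon$ lies between $\Omega(D/\varepsilon)$ and $\widetilde O(D^2/\varepsilon)$. They closed the gap for balanced query families and left arbitrary families as their main open question.

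A counterexample for the query dimension alone would leave open the possibility that a better dimension succeeds. This has happened before: the DS dimension replaced the Natarajan dimension for large label sets. We therefore study the question behind theirs.

> *Does any combinatorial dimension of $\mathcal H$ and $\mathcal Q$ determine the number of rounds needed to learn $\mathcal H$ with query feedback from $\mathcal Q$?*

We show that none does, and that the quadratic approximation given by the query dimension is the best that any dimension can give.

## 2 Overview and Main Results

Throughout, $\widetilde O$ hides factors polylogarithmic in $K$ and $1/\delta$. The formal statements are Theorem 7.3 and Corollary 7.4.

**Classes with the same restrictions.** The *$s$-profile* of a class is the collection of its restrictions to tuples of at most $s$ distinct instances. It records every shattered set, pseudo-cube and pseudo-box on at most $s$ instances, as well as any other configuration of that size.

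**Theorem 2.1 (Sample complexity is not local, informal).** *For every large $n$ there are a label set of size $K=n^{O(\log n)}$ and a query family $\mathcal Q$ such that, for every $s$, two finite classes $\mathcal H_{\rm easy}$ and $\mathcal H_{\rm hard}$ have the same $s$-profile and satisfy*
$$m_{\mathcal Q}(\mathcal H_{\rm easy};\varepsilon,\delta)=\widetilde O(n/\varepsilon),\qquad m_{\mathcal Q}(\mathcal H_{\rm hard};\varepsilon,\delta)=\Omega(n^2/\varepsilon).$$

The labels, the queries and both bounds are fixed before $s$ is chosen. So $s$ may exceed any prescribed function of $K$ and of these bounds.

**Arbitrary dimensions.** Call a parameter $\Delta$ a *first-order dimension* if each statement "$\Delta\ge d$" can be expressed by a sentence that quantifies over instances and hypotheses. The sentence may depend in any way on $d$, $\mathcal Y$ and $\mathcal Q$, and may alternate quantifiers any number of times. On finite label sets this covers the VC, Natarajan, DS, Littlestone, bandit DS and query dimensions.

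**Theorem 2.2 (The quadratic gap is optimal, informal).** *If a first-order dimension satisfies*
$$\widetilde\Omega(\Delta)\le m_{\mathcal Q}(\mathcal H;1/8,1/8)\le\widetilde O(\Delta^{\alpha})$$
*for all $\mathcal H$ and $\mathcal Q$, then $\alpha\ge2$. Moreover, no first-order dimension determines the sample complexity to within a factor $K^{o(1)}$.*

By [14], the query dimension attains $\alpha=2$.

**Knowing the marginal.** Our construction also gives a finite class whose worst-case sample complexity falls from $\Omega(n^2/\varepsilon)$ to $\widetilde O(n/\varepsilon)$ when the learner is told the distribution of instances (Corollary 7.7). Up to logarithmic factors this is the largest possible saving, because the lower bound of [14] uses a fixed marginal.

### 2.1 Overview of the proof

**The construction.** The labels of a hypothesis all contain a common *key*, and a learner that knows the key can finish in $\widetilde O(n/\varepsilon)$ rounds. Each instance has a *site* and belongs to one of $n$ *clusters*. Its label also contains a *secret* attached to its cluster.

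For each small set of sites, called a *zone*, there are queries that examine a hash of the key and the secret. They work only at instances whose site is in the zone, and they are positive with probability $1/(2n)$. After one positive response, a few more instances from the same cluster and the same zone reveal the key. Hashes belonging to different zones are nearly independent. A learner that cannot reuse a zone therefore needs many positive responses in a single cluster, which takes about $n^2$ rounds. The difficulty of the problem comes down to whether the learner can name a zone that will contain its future instances.

**Lower bound.** Each instance carries a vertex of a finite hypergraph, and the vertex determines the site. In this hypergraph, seeing some vertices of a random edge gives no information about the sites of the others. The hard distribution is supported on a random edge, so the learner almost never gets to reuse a zone.

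**Upper bound.** On any $s$ vertices, the same hypergraph is tree-like. There, a sample from an edge does predict a zone containing most of the mass of that edge. We obtain a hypergraph with both properties from a theorem of Herwig and Lascar [11].

It remains to handle distributions that are not supported on an edge. Each hypothesis has an edge of its own and inspects about a $1/n$ fraction of the sites, determined by its key. At an inspected site it displays the key openly, unless the instance lies on its edge and carries a valid Shamir share of that edge. A distribution then has three options:

- It fails inspections often, in which case the key can be read directly.
- It puts substantial mass outside the predicted zone, but avoids the inspected sites there. Then the unlabeled data narrow the key to a short list.
- It concentrates on the predicted zone, in which case the hash queries reveal the key.

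The shares keep the VC dimension of the inspection rule at $O(n)$. Because inspections are rare, the lower-bound learner still sees too few shares to recover the edge.

## 3 Related Work

**Multiclass learning with partial feedback.** The DS dimension was defined in [7] and shown to characterize multiclass learnability in [4]. Pabbaraju [17] proved that the sample complexity is linear in it. Hanneke, Meng, Moran and Shaeiri [9] obtained a characterization up to logarithmic factors for bandit feedback. The closest work to ours is [14], whose model we use unchanged. We also use the anchor instance from the lower bounds of [9, 14] to obtain the factor $1/\varepsilon$.

**Problems without dimensions.** Ben-David, Hrubeš, Moran, Shpilka and Yehudayoff [3] formalized dimensions of finite character. They ruled them out for expectation maximization through an independence result in set theory. Our definition is modeled on theirs. Related impossibility results hold for distribution learning [15] and for structured bandits [5, 10].

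Those arguments do not apply to query feedback. Here learnability itself is characterized by a dimension, and the sets of actions and labels are finite and fixed. The bandit argument of [5] adds an informative action that makes a hard problem easy, whereas adding instances can never make a PAC problem easier.

**Sources of the tools.** Finite hypergraphs that are locally acyclic are familiar in finite model theory; see Otto [16] and Hubička, Konečný and Nešetřil [13]. We combine the Herwig–Lascar theorem [11] with averaging over an automorphism group. Predicting from the largest sample point in a linear order is the monotone compression idea of [3]. The tags in our construction are Shamir's secret sharing scheme [18]. A key that unlocks efficient queries is in the spirit of the cheat sheets of [1]. Our passage from finite to countable classes is a standard compactness argument; see [2] for a transductive version.

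## 4 Model

Let $\mathcal Y$ be a finite set of $K$ labels, let $\mathcal Q\subseteq2^{\mathcal Y}$, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. A distribution $\mathcal D$ on $\mathcal X$ and a target $h^*\in\mathcal H$ are hidden from the learner.

In round $t$ the learner sees a fresh $x_t\sim\mathcal D$, selects $Q_t\in\mathcal Q$, and receives $\mathbf 1\{h^*(x_t)\in Q_t\}$. Its choices may be adaptive and randomized. At the end it outputs any function $\widehat h:\mathcal X\to\mathcal Y$, whose error is $\Pr_{x\sim\mathcal D}[\widehat h(x)\ne h^*(x)]$.

**Definition 4.1 (Sample complexity [14]).** The sample complexity $m_{\mathcal Q}(\mathcal H;\varepsilon,\delta)$ is the smallest number of rounds in which some learner achieves error at most $\varepsilon$ with probability at least $1-\delta$, for all $\mathcal D$ and all $h^*\in\mathcal H$.

For $S\subseteq\mathcal X$, we write $\mathcal H|_S$ for the restriction of $\mathcal H$ to $S$. For a tuple $x_{1:d}$, we write $\mathcal H|_{x_{1:d}}\subseteq\mathcal Y^d$ for the set of label vectors realized on it. All instance spaces that we construct are finite or countable.

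## 5 Combinatorial Dimensions

Proofs omitted from this section and the next appear in Appendix B.

### 5.1 Profiles and first-order dimensions

**Definition 5.1 (Profile).** The *$s$-profile* of $\mathcal H$ is
$$\{\mathcal H|_{x_{1:d}}:\ d\le s,\ x_1,\dots,x_d\in\mathcal X\text{ distinct}\}.$$

We view a class as a structure with two sorts, instances and hypotheses, and with one binary relation "$h(x)=y$" for each $y\in\mathcal Y$.

**Definition 5.2 (First-order dimension).** A *first-order dimension* assigns a value $\Delta_{\mathcal Q}(\mathcal H)\in\mathbb N\cup\{\infty\}$ to every triple $(\mathcal Y,\mathcal Q,\mathcal H)$, subject to one condition. For all $\mathcal Y$, $\mathcal Q$ and $d\in\mathbb N$, some first-order sentence holds in exactly those classes for which $\Delta_{\mathcal Q}(\mathcal H)\ge d$.

Since $\mathcal Y$ is finite, membership of a given subset of $\mathcal Y^d$ in the profile is a first-order statement, and there are only finitely many $s$-profiles. So $\Delta$ is first-order whenever the truth of "$\Delta\ge d$" is determined by the $s$-profile for some $s=s(\mathcal Y,\mathcal Q,d)$.

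**Proposition 5.3.** *The integer part of the query dimension is a first-order dimension.*

### 5.2 Finite restrictions

**Lemma 5.4 (Compactness).** *If $\mathcal X$ is countable, then*
$$m_{\mathcal Q}(\mathcal H;\varepsilon,\delta)=\sup_{S\subseteq\mathcal X\text{ finite}}m_{\mathcal Q}(\mathcal H|_S;\varepsilon,\delta).$$

The lemma also shows why a definition of dimension must limit its witnesses. If "$\Delta\ge d$" could be certified by finite configurations with no bound on their size, the sample complexity would itself qualify as a dimension.

## 6 The Construction

Fix a sufficiently large integer $n$ and an integer $\ell$ with $2\le\ell\le\lceil\log_2n\rceil$. All implicit constants are absolute. Set
$$N=n^3,\qquad q=n^5,\qquad z=n^7,\qquad R=n^{3\ell+16},$$
$$b=\lceil\log_2(NR)\rceil=O(\log^2n),\qquad k=\lceil16n\ln n\rceil,\qquad\theta=\frac1{2n}.$$
Let $U$ be a set of $n^{12}$ *sites*. We call the elements of $[N]$ *keys* and the elements of $[R]$ *secrets*. A *zone* is a subset of $U$ of size at most $z$.

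### 6.1 Labels and queries

For each zone $Z$ we fix an injection
$$G_Z:[N]\times[R]\to[n]\times\{0,1\}^b,$$
and call its first output the *row*. A *test* is a tuple $T=(Z,i,a,\beta)$, where $Z$ is a zone, $i\in[n]$, $a\in[b]$ and $\beta\in\{0,1\}$. We put $T(j,w)=1$ if $G_Z(j,w)=(i,y)$ for a string $y$ with $y_a=\beta$, and $T(j,w)=0$ otherwise.

**Lemma 6.1 (Tests with distinct zones).** *The injections can be chosen so that the following holds. Let $j$ be a key, let $T_1,\dots,T_r$ be $r\le n$ tests with distinct zones, and let $\sigma\in\{0,1\}^r$ have $|\sigma|\le\ell$ ones. Then, for $w$ uniform in $[R]$,*
$$\Pr\bigl[T_t(j,w)=\sigma_t\text{ for all }t\bigr]\ge(1-n^{-2})\,\theta^{|\sigma|}(1-\theta)^{r-|\sigma|}.$$

The label set is
$$\mathcal Y=\{\bot\}\ \cup\ (\{\star\}\times[N])\ \cup\ (U\times[N]\times[R]),\qquad\text{so }K\le n^{3\ell+32}.$$
Let $\mathcal Y_j=\{(\star,j)\}\cup(U\times\{j\}\times[R])$ be the set of labels with key $j$. The family $\mathcal Q$ consists of three kinds of queries.

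1. *Open queries:* all subsets of $\{\bot\}\cup(\{\star\}\times[N])$.
2. *Key queries for $j$:* all subsets of $\mathcal Y_j$, for each key $j$.
3. *Test queries:* the set $\{(u,j,w):u\in Z,\ T(j,w)=1\}$, for each test $T$ with zone $Z$.

Both $\mathcal Y$ and $\mathcal Q$ depend only on $n$ and $\ell$.

### 6.2 Two combinatorial ingredients

The first ingredient specifies the sites that a hypothesis inspects.

**Lemma 6.2 (Inspected sites).** *There are sets $C_1,\dots,C_N\subseteq U$, each of size at most $2|U|/n$, such that every $Y\subseteq U$ with $|Y|\ge k$ is disjoint from $C_j$ for fewer than $k$ keys $j$.*

The second ingredient is a hypergraph whose edges are unpredictable globally and predictable locally.

**Lemma 6.3 (The hypergraph).** *For every $s\ge1$ there are a finite set $V$, a map $\pi:V\to U$, a family $\mathcal E$ of $q$-element subsets of $V$ on each of which $\pi$ is injective, and a distribution $\mu$ on $\mathcal E$, with the following properties.*

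*(i) Let $e\sim\mu$, and let $v_1,\dots,v_q$ be a uniformly random ordering of $e$. For every $t<q$, conditionally on $v_1,\dots,v_t$, the site $\pi(v_{t+1})$ is uniform on $U\setminus\{\pi(v_1),\dots,\pi(v_t)\}$.*

*(ii) Every $V'\subseteq V$ with $|V'|\le s$ has a linear order $\preceq$ and sets $\kappa(v)\subseteq U$, for $v\in V'$, with $|\kappa(v)|\le q$ and $\pi(v)\in\kappa(v)$, such that*
$$v'\preceq v\text{ and }v,v'\text{ lie in a common edge}\quad\Longrightarrow\quad\pi(v')\in\kappa(v).$$

For edges of size two, one can take a high-girth covering graph of the complete graph on $U$. Every vertex then has one neighbor over each other site, which gives (i). Small subgraphs are forests, in which each vertex need only remember its parent, which gives (ii). For larger edges we use the Herwig–Lascar theorem, stated as Fact A.1.

*Proof.* A *colored graph* is a graph in which each vertex has exactly one color from $U$. We regard it as a relational structure with one unary relation per color and a symmetric binary relation. Call a finite colored graph *orderable* if it has a linear order in which each vertex and its earlier neighbors together use at most $q$ colors. Let $\mathcal T$ be the set, finite up to isomorphism, of non-orderable colored graphs with at most $s$ vertices.

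*An infinite structure.* Let $\Theta$ be the tree in which each node has a *type*, which is a $q$-element subset of $U$, and has exactly one neighbor of every other type. Any node can be mapped to any node of the same type by a type-preserving automorphism, obtained by extending the map outward one neighbor at a time.

Define a colored graph $\mathbf M$ as follows. Its vertices are the pairs $(u,P)$, where $u\in U$ and $P$ is a connected component of the set of nodes whose type contains $u$. The color of $(u,P)$ is $u$. Distinct vertices are adjacent if their subtrees intersect. For a node $\zeta$ and a site $u$ in its type, let $a_{\zeta,u}$ be the vertex of color $u$ whose subtree contains $\zeta$.

We claim that $\mathbf M$ is $\mathcal T$-free. Root $\Theta$ arbitrarily, and let the *top* of a subtree be its node nearest the root. Suppose that a finite colored graph has a homomorphism to $\mathbf M$. Order its vertices by the depths of the tops of their images, breaking ties arbitrarily. If two subtrees intersect, then the deeper of their tops belongs to both. Hence the colors of a vertex $v$ and of all its earlier neighbors belong to the type of the top of the image of $v$. That type has $q$ elements, so the graph is orderable.

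*Partial automorphisms.* For each type $E$ choose a node $\zeta_E$ of that type, and abbreviate $a_{E,u}=a_{\zeta_E,u}$. Let $\mathbf A$ be the finite substructure of $\mathbf M$ induced on all the vertices $a_{E,u}$. For $E\ne E'$ consider the map
$$p_{E,E'}:\ a_{E,u}\mapsto a_{E',u}\qquad(u\in E\cap E').$$
Let $\zeta'$ be the neighbor of $\zeta_E$ of type $E'$. Then $a_{E,u}=a_{\zeta',u}$ for $u\in E\cap E'$. The automorphism of $\Theta$ that takes $\zeta'$ to $\zeta_{E'}$ therefore induces an automorphism of $\mathbf M$ extending $p_{E,E'}$.

By Fact A.1, there is a finite $\mathcal T$-free structure $\mathbf B\supseteq\mathbf A$ in which every $p_{E,E'}$ extends to an automorphism. Let $\Gamma=\operatorname{Aut}(\mathbf B)$. Let $\mathcal E$ consist of the sets
$$e_{E,g}=\{g(a_{E,u}):u\in E\}\qquad(E\text{ a type},\ g\in\Gamma),$$
and let $V$ be their union. Each $v\in V$ has exactly one color, which we call $\pi(v)$. Let $\mu$ be the law of $e_{E,g}$ when $E$ and $g$ are independent and uniform.

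*Property (i).* We can generate the ordered edge by drawing a uniform sequence $u_1,\dots,u_q$ of distinct sites, letting $E$ be the set of these sites, and putting $v_i=g(a_{E,u_i})$.

Suppose that $E$ and $E'$ both contain $u_1,\dots,u_t$, and let $\widehat p\in\Gamma$ extend $p_{E,E'}$. Since $g\widehat p$ is uniform in $\Gamma$, the tuples $(g(a_{E,u_i}))_{i\le t}$ and $(g(a_{E',u_i}))_{i\le t}$ have the same law. So the law of $v_{1:t}$ given $u_{1:q}$ depends only on $u_{1:t}$. Thus $u_{t+1}$ and $v_{1:t}$ are independent given $u_{1:t}$. Since $v_{1:t}$ determines $u_{1:t}$, this proves (i).

*Property (ii).* Join two distinct vertices of $V'$ if they lie in a common member of $\mathcal E$. Every member of $\mathcal E$ is a clique of $\mathbf B$, so the inclusion of this colored graph in $\mathbf B$ is a homomorphism. Since $\mathbf B$ is $\mathcal T$-free, the graph is orderable. Take such an order, and let $\kappa(v)$ be the set of colors of $v$ and its earlier neighbors. ∎

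### 6.3 The hypothesis class

Fix $s$, and take $(V,\pi,\mathcal E,\mu)$ from Lemma 6.3. Choose a finite field $\mathbb F$ large enough that we may regard $U$ as a subset of $\mathbb F$ and fix an injection $\operatorname{id}:\mathcal E\to\mathbb F$. For an edge $e$, let $\mathcal P_e$ be the set of polynomials over $\mathbb F$ of degree at most $n$ whose coefficient in degree $n$ is $\operatorname{id}(e)$.

The instance space $\mathcal X_s$ consists of an *anchor* $x_0$ and all triples
$$(c,v,\tau)\in[n]\times V\times\mathbb F^N.$$
We call $c$ the *cluster*, $v$ the *vertex*, $\pi(v)$ the *site*, and $\tau_1,\dots,\tau_N$ the *tags*.

A hypothesis of $\mathcal H_s$ is specified by a key $J$, secrets $w_1,\dots,w_n$, an edge $e\in\mathcal E$ and a polynomial $f\in\mathcal P_e$. It *exposes* the instance $(c,v,\tau)$ if
$$\pi(v)\in C_J\quad\text{and}\quad\bigl(v\notin e\ \text{ or }\ \tau_J\ne f(\pi(v))\bigr).$$
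Its labels are $h(x_0)=\bot$ and
$$h(c,v,\tau)=\begin{cases}(\star,J)&\text{if the instance is exposed},\\(\pi(v),J,w_c)&\text{otherwise.}\end{cases}$$
Both $\mathcal X_s$ and $\mathcal H_s$ are finite.

**Lemma 6.4.** *For a fixed key $J$, the family of exposed sets has VC dimension at most $n+1$.*

*Proof.* Suppose that $n+2$ instances are shattered. Each can be exposed, so each has its site in $C_J$. Their pairs $(v,\tau_J)$ are distinct, because this pair determines exposure.

Some $(e,f)$ exposes none of them, and some $(e',f')$ exposes only the last. The first $n+1$ instances satisfy $v\in e$ and $\tau_J=f(\pi(v))=f'(\pi(v))$. Their vertices are therefore distinct elements of $e$, so their sites are distinct. Hence $f=f'$, and comparing coefficients in degree $n$ gives $e=e'$. This is a contradiction. ∎

## 7 Algorithm and Analysis

We first state the two bounds for $\mathcal H_s$. Neither depends on $s$.

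**Theorem 7.1 (Upper bound for restrictions).** *If $S\subseteq\mathcal X_s$ contains at most $s$ instances other than the anchor, then for all $\varepsilon,\delta\in(0,1/2)$,*
$$m_{\mathcal Q}(\mathcal H_s|_S;\varepsilon,\delta)=O\!\left(\frac{n\log^3n\,\log(1/\delta)}{\varepsilon}\right).\tag{7.1}$$

**Theorem 7.2 (Lower bound for the whole class).** *For all $s\ge1$ and all $\varepsilon,\delta\in(0,1/2)$,*
$$m_{\mathcal Q}(\mathcal H_s;\varepsilon,\delta)\ge\frac{n^{2-1/\ell}}{200\,\varepsilon}.\tag{7.2}$$

Call a class over $\mathcal Y$ *easy* if its sample complexity obeys the bound (7.1), with a sufficiently large absolute constant. Call it *hard* if its sample complexity obeys (7.2).

**Theorem 7.3 (Main theorem).** *Let $n$ be sufficiently large and $2\le\ell\le\lceil\log_2n\rceil$. For the label set and query family of Section 6.1, which satisfy $K\le n^{3\ell+32}$, the following hold.*

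*(a) For every $s$, there are a finite easy class and a finite hard class with the same $s$-profile.*

*(b) There is a countable easy class $\mathcal H_\infty$ such that every first-order sentence true of $\mathcal H_\infty$ is also true of some finite hard class.*

**Corollary 7.4.** *Let $\Delta$ be a first-order dimension that is finite on all learnable classes. For every such $n$ and $\ell$, some easy class and some hard class have the same value of $\Delta$. Consequently, writing $m=m_{\mathcal Q}(\mathcal H;1/8,1/8)$:*

*(a) If there are constants $\alpha$ and $A$ such that $\Omega(\Delta/\log^AK)\le m\le O(\Delta^\alpha\log^AK)$ for all $(\mathcal Y,\mathcal Q,\mathcal H)$, then $\alpha\ge2$.*

*(b) For arbitrarily large $K$, there are two classes with the same labels, queries and value of $\Delta$ whose values of $m$ differ by a factor of at least $K^{1/80}$.*

Theorem 2.1 is Theorem 7.3(a) with $\ell=\lceil\log_2n\rceil$, and Theorem 2.2 is Corollary 7.4.

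### 7.1 Proof of the upper bound

We use one elementary procedure several times. Say that a string $y\in\{0,1\}^r$ is *readable on* a set $X'$ of instances if, for any position $a$ and bit $\beta$ of its choice, the learner can obtain $\mathbf 1\{x\in X',\ y_a=\beta\}$ in one round, where $x$ is the current instance. The learner need not know $X'$. To *read* $y$, it chooses $(a,\beta)$ uniformly in each round and records the positive answers.

Recorded bits are always correct. If $X'$ has mass at least $p$, then each position is recorded in each round with probability at least $p/(2r)$. Hence
$$\frac{2r}{p}\ln\frac r\eta\ \text{ rounds recover }y\text{ with probability at least }1-\eta.\tag{7.3}$$

**Finding the key.** Let $V'$ be the set of vertices that occur in instances of $S$. Take $\preceq$ and $\kappa$ from Lemma 6.3(ii), and set
$$t_1=400k,\qquad t_2=4k,\qquad t_3=\lceil n\ln^3n\rceil.$$
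The following algorithm runs on non-anchor instances.

> **Algorithm 1: Key search**
>
> 1. For $t_3$ rounds, use open queries to read the binary expansion of the key on the exposed instances. If all its bits are recorded, make it a candidate.
> 2. Set $Y=Z=\varnothing$ and observe $t_1+t_2$ instances, asking arbitrary queries. On an instance with vertex $v$:
>    - if this is one of the last $t_2$ rounds and $\pi(v)\notin Z$, add $\pi(v)$ to $Y$;
>    - then replace $Z$ by $Z\cup\kappa(v)$.
>
>    If $|Y|\ge k$ at the end, make every key $j$ with $C_j\cap Y=\varnothing$ a candidate.
> 3. For $t_3$ rounds, ask a uniformly random test with zone $Z$. If some response is positive, let $c$ be the cluster and $i$ the row of the first positive response. For $t_3$ further rounds, use the tests $(Z,i,a,\beta)$ to read a string $y$, ignoring instances outside cluster $c$. If all its bits are recorded, make the key in $G_Z^{-1}(i,y)$ a candidate.
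> 4. Ask the query $\mathcal Y_j$ once for each candidate $j$. Return the candidate that receives a positive response, if there is one.

The set $Z$ is a zone, because $|Z|\le(t_1+t_2)q\le z$. By Lemma 6.2 there are at most $k+1$ candidates. The algorithm therefore uses $O(n\log^3n)$ rounds. Step 4 ensures that it never returns a wrong key.

**Lemma 7.5.** *For every target in $\mathcal H_s$ and every distribution on $S\setminus\{x_0\}$, Algorithm 1 returns the target's key with probability at least $1/2$.*

*Proof.* Let the target have parameters $(J,w_{1:n},e,f)$, and let $\lambda$ be the mass of the exposed instances.

Suppose first that $\lambda\ge1/t_1$. The key has $O(\log n)$ bits, so by (7.3), $O(n\log^2n\log\log n)\le t_3$ rounds recover it with probability $0.99$. Thus Step 1 succeeds. From now on assume $\lambda<1/t_1$.

By the *mass of $Z$* we mean the mass of the instances whose site is in $Z$. Consider three bad events in Step 2.

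*An exposed instance occurs in the last $t_2$ rounds.* This has probability at most $t_2/t_1=0.01$.

*A site is added to $Y$ by an instance whose vertex lies in $e$.* Suppose that this happens in round $t>t_1$ of Step 2, with vertex $v_t$. If an earlier vertex $v_i\in e$ satisfied $v_t\preceq v_i$, then $\pi(v_t)\in\kappa(v_i)$ would already be in $Z$. So $v_t$ is the strict maximum of those among $v_1,\dots,v_t$ that lie in $e$. At most one index has this property, and the instances are exchangeable. The probability is therefore at most $1/t$ in round $t$, and at most $t_2/t_1=0.01$ in total.

*The final zone has mass at most $1/2$, and $|Y|<k$.* For each of the last $t_2=4k$ rounds, let $I_t$ indicate that either $Z$ has mass greater than $1/2$ before the round, or the current site lies outside $Z$. Given the past, $I_t=1$ with probability at least $1/2$. Since $\pi(v)\in\kappa(v)$, no site is added to $Y$ twice. Hence $|Y|=\sum_tI_t$ whenever the final zone has mass at most $1/2$. The event thus has probability at most
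$$\Pr[\operatorname{Bin}(4k,1/2)<k]\le\exp(-k/2)\le0.01.$$

Suppose that none of these events occurs. An unexposed instance with site in $C_J$ has its vertex in $e$, so $Y\cap C_J=\varnothing$. If the final zone has mass at most $1/2$, then $|Y|\ge k$, and Step 2 makes $J$ a candidate.

It remains to analyze Step 3, conditionally on a zone of mass greater than $1/2$. Let $p_c$ be the mass of the unexposed instances in cluster $c$ whose site is in $Z$. Then $\sum_cp_c\ge1/2-\lambda\ge1/4$. A uniformly random test with zone $Z$ is positive with probability exactly $\theta$ on these instances, and is never positive on any others.

A positive response therefore occurs except with probability $\exp(-t_3\theta/4)\le0.01$. Given that one occurs, the first lies in cluster $c$ with probability $p_c/\sum_{c'}p_{c'}$. So its cluster satisfies $p_c\ge1/(400n)$, except with probability $0.01$.

The positive response shows that $G_Z(J,w_c)=(i,y)$ for some $y\in\{0,1\}^b$. This string is readable on a set of mass $p_c$. By (7.3), $800nb\ln(100b)\le t_3$ rounds recover it except with probability $0.01$. Since $G_Z$ is injective, $J$ then becomes a candidate. The total failure probability is at most $0.06$. ∎

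**Learning once the key is known.**

**Lemma 7.6.** *Given the target's key, all of $\mathcal H_s$ can be learned to error $\varepsilon$, with probability at least $1-\delta/2$, in $O(n\log^3n\,\log(1/\delta)/\varepsilon)$ rounds.*

*Proof.* The query $\{(\star,J)\}$ tells the learner whether the current instance is exposed. By Lemma 6.4 and Fact A.2, $O((n+\log(1/\delta))/\varepsilon)$ rounds yield a predictor of exposure with error at most $\varepsilon/2$, except with probability $\delta/4$.

Next, the key queries $\{(u,J,w):\text{bit }a\text{ of }w\text{ is }\beta\}$ make each secret $w_c$ readable on the unexposed instances of cluster $c$. The learner reads all $n$ secrets simultaneously for $\lceil(4nb/\varepsilon)\ln(4nb/\delta)\rceil$ rounds. By (7.3) and a union bound, except with probability $\delta/4$ it recovers $w_c$ for every cluster whose unexposed mass is at least $\varepsilon/(2n)$. The other clusters have total unexposed mass at most $\varepsilon/2$.

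The learner outputs $\bot$ at the anchor, $(\star,J)$ where it predicts exposure, and $(\pi(v),J,w_c)$ elsewhere. It uses an arbitrary value for any secret that it did not recover. The error is at most $\varepsilon$. ∎

*Proof of Theorem 7.1.* The learner runs Algorithm 1 independently $\lceil\log_2(4/\delta)\rceil$ times, skipping anchor instances. This requires at most $r=O(n\log^3n\,\log(1/\delta))$ non-anchor instances, where we may assume $r\ge4\ln(4/\delta)$. The learner allots $\lceil2r/\varepsilon\rceil$ rounds to this stage. If it finds the key, it applies Lemma 7.6. In all cases it predicts $\bot$ at the anchor.

If the non-anchor instances have mass at most $\varepsilon$, then the error is at most $\varepsilon$ regardless of the outcome. Otherwise, by the Chernoff bound, enough of them arrive except with probability $\exp(-r/4)\le\delta/4$. By Lemma 7.5, the key is then found except with probability $\delta/4$. Lemma 7.6 completes the proof. ∎

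The restriction to $S$ was used only to predict a zone. A known marginal serves the same purpose.

**Corollary 7.7 (Known marginal).** *A learner that is given $\mathcal D$ can learn all of $\mathcal H_s$ within the bound (7.1), for every $\mathcal D$.*

*Proof.* In Step 2, replace $\kappa(v)$ by $\{\pi(v)\}$. Initialize $Z$ to the set of sites of mass at least $1/(qt_1)$, under $\mathcal D$ conditioned on non-anchor instances. Then $|Z|\le qt_1+t_1+t_2\le z$ throughout.

The edge $e$ has $q$ sites, so in each round the probability of a vertex in $e$ with site outside $Z$ is at most $1/t_1$. The second bad event in Lemma 7.5 thus still has probability at most $0.01$. The rest of the proof is unchanged. ∎

### 7.2 Proof of the lower bound

**The hard distribution.** Draw $e\sim\mu$. Given $e$, draw $f_1,\dots,f_N$ independently and uniformly from $\mathcal P_e$. Let $\mathcal D'$ be the distribution of $(c,v,\tau)$ in which $c$ is uniform in $[n]$, the vertex $v$ is independently uniform in $e$, and
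$$\tau_j=\begin{cases}f_j(\pi(v))&\text{if }\pi(v)\in C_j,\\0&\text{otherwise.}\end{cases}$$
Independently, draw $J$ and $w_1,\dots,w_n$ uniformly. The target has parameters $(J,w_{1:n},e,f_J)$.

No instance in the support of $\mathcal D'$ is exposed, so each has label $(\pi(v),J,w_c)$. The instances are independent of $(J,w_{1:n})$.

We regard every query as presented with a description of one of the three kinds in Section 6.1. A strategy *names the key* if it asks a key query for $J$. Set
$$M=\lfloor n^{2-1/\ell}/12\rfloor.$$

**Lemma 7.8.** *In $M$ rounds with instances from $\mathcal D'$, every strategy names the key with probability at most $0.01$. The probability includes the random choices above.*

*Proof.* By averaging, we may assume that the strategy is deterministic. A *record* consists of $J$, the instances $x_t=(c_t,v_t,\tau_t)$ for $t\le M$, and the $M$ responses. It determines the queries. Write $u_t=\pi(v_t)$. Call a round *live* if its query is a test whose zone contains $u_t$.

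*An ideal experiment.* We compare the real experiment with the following one.

- Draw $J$ uniformly, draw $e\sim\mu$, and draw $v_1,\dots,v_M$ from $e$ without replacement.
- Draw each $c_t$ uniformly. Draw $\tau_{t,j}$ uniformly from $\mathbb F$ if $u_t\in C_j$, and set it to $0$ otherwise.
- Answer each live round with a Bernoulli$(\theta)$ bit, and answer every other round with $0$.

Apart from the dependencies stated, all these choices are independent. Call a record *good* if it has positive ideal probability and satisfies the following conditions.

- **(G1)** Each set $C_j$ contains at most $n$ of the sites $u_t$, and each cluster occurs at most $n$ times.
- **(G2)** No site $u_t$ lies in the zone of a test asked before round $t$.
- **(G3)** Each cluster receives at most $\ell$ positive responses.
- **(G4)** The key is not named.

*Ideal records are usually good.* By Lemma 6.3(i), the sites form a uniform sample without replacement from $U$. The probability that at least $n$ of them lie in a given $C_j$ is at most
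$$\binom Mn\Bigl(\frac2n\Bigr)^n\le\Bigl(\frac{6M}{n^2}\Bigr)^n\le2^{-n}.$$
The same bound holds for a given cluster. So (G1) fails with probability at most $(N+n)2^{-n}$.

The interaction before round $t$ is a function of $v_1,\dots,v_{t-1}$ and of randomness independent of all the vertices. By Lemma 6.3(i), given these, $u_t$ is uniform on a set of at least $|U|-M$ sites. The earlier zones contain at most $Mz$ sites in total. So (G2) fails with probability at most $M^2z/(|U|-M)\le1/n$.

The number of positive responses in a given cluster is dominated by $\operatorname{Bin}(M,\theta/n)$. So (G3) fails with probability at most
$$n\Bigl(\frac{M\theta}{n}\Bigr)^\ell\le n\Bigl(\frac{n^{-1/\ell}}{24}\Bigr)^\ell=24^{-\ell}\le\frac1{576}.$$

Finally, the ideal interaction is independent of $J$, so (G4) fails with probability at most $M/N\le1/n$. For large $n$, the ideal record is good with probability at least $0.995$.

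*Good records are almost as likely in the real experiment.* Fix a good record. Its sites are distinct. For a fixed edge containing $v_1,\dots,v_M$, this sequence of vertices has probability $q^{-M}$ in the real experiment and $1/(q(q-1)\cdots(q-M+1))$ in the ideal one. The ratio is at least $1-M^2/q\ge1-1/n$.

For every edge $e$, a uniform polynomial from $\mathcal P_e$ has $n$ free coefficients, in degrees $0$ to $n-1$. Its values at any $n$ distinct points are independent and uniform. By (G1), given the edge and the vertices, the recorded tags thus have the same probability in both experiments. So do the clusters and $J$. Summing over edges, the real probability of $(J,x_{1:M})$ is at least $1-1/n$ times the ideal probability.

Now condition on $(J,x_{1:M})$. In the real experiment, the secrets remain independent and uniform. A round of the record that is not live has response $0$ for every choice of secrets. Indeed, its query is an open query, or a key query for a key other than $J$ by (G4), or a test whose zone misses the current site.

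The response in a live round of cluster $c$ is $T(J,w_c)$, where $T$ is the test asked. By (G2), live rounds have distinct zones. By (G1) and (G3), each cluster has at most $n$ live rounds and at most $\ell$ positive responses. Lemma 6.1 therefore applies to each cluster. Multiplying over clusters, the conditional probability of the recorded responses is at least $(1-n^{-2})^n\ge1-1/n$ times its ideal value.

Summing over good records, the real record is good with probability at least $0.995(1-1/n)^2\ge0.99$. On a good record the key is not named. ∎

*Proof of Theorem 7.2.* Suppose that a learner for $\mathcal H_s$ uses $m\le M/(16\varepsilon)$ rounds and has error at most $\varepsilon$ with probability at least $1/2$. Run it on the distribution that outputs $x_0$ with probability $1-2\varepsilon$ and a draw from $\mathcal D'$ with probability $2\varepsilon$.

We turn the learner into a strategy for Lemma 7.8. The anchor's label is known, so the strategy simulates anchor rounds itself. It aborts if the learner needs $M$ or more non-anchor instances. By Markov's inequality, this has probability at most $2\varepsilon m/M\le1/8$. Otherwise, the strategy takes one more instance $x\sim\mathcal D'$. If $\widehat h(x)\in\mathcal Y_j$ for some $j$, it asks the key query $\mathcal Y_j$.

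With probability at least $3/8$, the strategy does not abort and $\widehat h$ has error at most $\varepsilon$. In that case its error under $\mathcal D'$ is at most $1/2$. So the strategy names the key with probability at least $3/16$, contradicting Lemma 7.8. Hence the sample complexity exceeds $M/(16\varepsilon)$, which is at least $n^{2-1/\ell}/(200\varepsilon)$ for large $n$. ∎

### 7.3 Proof of the main theorem

*Proof of Theorem 7.3(a).* Given finitely many classes, called *pieces*, define their *sum* as follows. Its instance space is the disjoint union of theirs. Its hypotheses are the constant function $\bot$ and the hypotheses of each piece, extended by $\bot$ outside that piece.

Let $\mathcal H_{\rm hard}$ be the sum of $s$ copies of $\mathcal H_s$. Let $\mathcal H_{\rm easy}$ be the sum of $s$ copies of $\mathcal H_s|_S$ for every nonempty $S\subseteq\mathcal X_s$ with $|S|\le s$.

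The restriction of a sum to a tuple is determined by two things: the partition of the tuple among the pieces, and the restriction of each piece to its part. For tuples of length at most $s$, both sums realize every partition. In both, each part can independently be any tuple of distinct instances of $\mathcal X_s$ of the appropriate length. The two sums therefore have the same $s$-profile.

A learner for $\mathcal H_{\rm hard}$ also learns $\mathcal H_s$, so $\mathcal H_{\rm hard}$ is hard by Theorem 7.2.

To learn $\mathcal H_{\rm easy}$, ask the query $\{\bot\}$ for $\lceil\ln(2/\delta)/\varepsilon\rceil$ rounds. If all responses are positive, output the constant $\bot$. When that constant has error greater than $\varepsilon$, this happens with probability at most $\delta/2$. A negative response identifies the piece $\mathcal H_s|_S$ that contains the target. In that case, run the learner of Theorem 7.1 for $S\cup\{x_0\}$ with failure probability $\delta/2$, treating every instance outside the piece as the anchor. Thus $\mathcal H_{\rm easy}$ is easy. ∎

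*Proof of Theorem 7.3(b).* Fix a nonprincipal ultrafilter $\mathcal U$ on the positive integers. Let $\Sigma$ be the set of sentences $\varphi$ such that $\{s:\mathcal H_s\models\varphi\}\in\mathcal U$. This is a complete, finitely satisfiable theory in a finite language. By the compactness and Löwenheim–Skolem theorems, it has a countable model.

The theory says that each hypothesis gives each instance exactly one label, and that distinct hypotheses disagree somewhere. The model is therefore a class $\mathcal H_\infty$ on a countable instance space. Every sentence true of $\mathcal H_\infty$ lies in $\Sigma$, and hence holds in $\mathcal H_s$ for infinitely many $s$. These classes are finite and hard.

Let $x_1,\dots,x_d$ be distinct instances of $\mathcal H_\infty$, and let $W=\mathcal H_\infty|_{x_{1:d}}$. A first-order sentence says that there are $d$ distinct instances on which the set of realized label vectors is exactly $W$. It holds in $\mathcal H_\infty$, and so it holds in some $\mathcal H_s$ with $s\ge d$.

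Thus every finite restriction of $\mathcal H_\infty$ is, up to renaming instances, one of the restrictions covered by Theorem 7.1. By Lemma 5.4, $\mathcal H_\infty$ is easy. ∎

*Proof of Corollary 7.4.* Let $d=\Delta_{\mathcal Q}(\mathcal H_\infty)$, which is finite. The statement "$\Delta\ge d$ and not $\Delta\ge d+1$" is first-order. By Theorem 7.3(b), some hard class also has dimension $d$.

For (a), take $\ell=\lceil\log_2n\rceil$. Then $\log K=O(\log^2n)$ and $n^{1/\ell}\le2$. The easy class gives $d\le n\operatorname{polylog}n$, and the hard class gives $n^2\le d^\alpha\operatorname{polylog}n$. Letting $n\to\infty$ yields $\alpha\ge2$.

For (b), take $\ell=2$. Then $K\le n^{38}$, and the two sample complexities differ by a factor $\Omega(n^{1/2}/\log^3n)$. For large $n$ this exceeds $K^{1/80}$. ∎

## 8 Discussion

Together with the bounds of Hutton, Melrod and Shao, our results determine how well a first-order dimension can describe learning with query feedback. The best possible exponent is two, and the query dimension achieves it. The obstruction arises because the learner must choose each query before seeing later instances. Whether it can coordinate these choices is a global property of the class.

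Our query family is exponentially large, and the instance spaces grow rapidly with $s$. We do not know the best exponent when $|\mathcal Q|$ is polynomial in $K$. In Theorem 7.3(b) the easy class is countably infinite, and we do not know whether it can be made finite for sentences with arbitrary quantifier alternation. For dimensions determined by bounded profiles, Theorem 7.3(a) already gives finite classes.

## Appendix A. Background

### A.1 Results used in the proofs

A *homomorphism* between relational structures is a map, not necessarily injective, that sends every tuple in a relation to a tuple in the corresponding relation. A structure is *$\mathcal T$-free* if no member of $\mathcal T$ has a homomorphism to it. Substructures are induced.

**Fact A.1 (Herwig and Lascar [11, Theorem 3.2]).** *Let $\mathcal T$ be a finite set of finite structures in a finite relational language. Let $\mathbf A$ be a finite substructure of a possibly infinite $\mathcal T$-free structure $\mathbf M$. Let $p_1,\dots,p_r$ be isomorphisms between substructures of $\mathbf A$, each of which extends to an automorphism of $\mathbf M$. Then there is a finite $\mathcal T$-free structure $\mathbf B$, containing $\mathbf A$ as a substructure, such that each $p_i$ extends to an automorphism of $\mathbf B$.*

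**Fact A.2 (Hanneke [8]).** *In the realizable setting, a binary class of VC dimension $d$ can be learned to error $\varepsilon$ with probability $1-\delta$ from $O((d+\log(1/\delta))/\varepsilon)$ labeled examples.*

**Fact A.3 (Hoeffding [12]).** *Let $X$ count the marked items among $r\ge1$ draws without replacement from a finite population. Then $\Pr[X\le\mathbb EX-t]\le\exp(-2t^2/r)$ for all $t>0$.*

### A.2 The query dimension

We recall the definition from [14]. For a set $C$ of at least two labels, $\rho_{\mathcal Q}(C)$ is the infimum of $\operatorname{depth}(T)(|C|-1)/(p-1)$ over decision trees $T$ with queries in $\mathcal Q$ that split $C$ into $p\ge2$ nonempty cells. Singletons have cost zero. Every other set has cost at least one, and possibly infinite cost.

A *witness* is a nonempty set $W\subseteq\mathcal H|_{x_{1:d}}$ on distinct instances. Its *$i$-lines* are the sets $\{y'_i:y'\in W,\ y'_{-i}=y_{-i}\}$ for $y\in W$. The cost of coordinate $i$ is the least value of $\rho_{\mathcal Q}$ on an $i$-line. The *query dimension* $D_{\mathcal Q}(\mathcal H)$ is the supremum, over witnesses, of the sum of the coordinate costs.

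The lower bound of [14] assumes that $D$ is finite and is attained by a witness on at least two instances. Requiring two instances does not affect our conclusions. Each of the classes in Theorem 7.3 has an instance on which all hypotheses agree, and appending this instance to a witness does not change its cost.

## Appendix B. Deferred Proofs

### B.1 The query dimension is first-order

*Proof of Proposition 5.3.* Fix $\mathcal Y$, $\mathcal Q$ and an integer $d\ge1$. Coordinate costs take finitely many values, and the nonzero values are at least one. So only finitely many total costs are smaller than $d$. It follows that $D_{\mathcal Q}(\mathcal H)\ge d$ exactly when some witness has cost at least $d$.

Given such a witness, choose at most $d$ coordinates whose costs sum to at least $d$. Fix the other coordinates to their values in one vector of the witness, and then delete them. Every line of the resulting witness is a line of the original one, so its cost is still at least $d$. Thus the $d$-profile determines whether $D_{\mathcal Q}(\mathcal H)\ge d$. ∎

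### B.2 Compactness

*Proof of Lemma 5.4.* A learner for $\mathcal H$ learns each of its restrictions, which gives one inequality. For the other, suppose that $m$ rounds suffice for every finite restriction.

A deterministic $m$-round learner specifies a query for each history and current instance, and a label for each complete history and test instance. The space of these learners is a countable product of finite sets, so it is compact and metrizable. A randomized learner is a probability measure on this space.

Let $S_1\subseteq S_2\subseteq\cdots$ be finite sets with union $\mathcal X$. Let $\nu_i$ be a successful learner for $\mathcal H|_{S_i}$, extended arbitrarily outside $S_i$. A subsequence of $(\nu_i)$ converges weakly to a probability measure $\nu$.

Fix a target and a finitely supported distribution. The failure probability of a deterministic learner depends on only finitely many coordinates, so it is a continuous function. Its integral under $\nu_i$ is at most $\delta$ for all large $i$. Hence its integral under $\nu$ is at most $\delta$.

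Any distribution on $\mathcal X$ is within total variation distance $\eta$ of a finitely supported one. Under it, $\nu$ therefore has error greater than $\varepsilon+\eta$ with probability at most $\delta+m\eta$. Letting $\eta\to0$ proves the claim. ∎

### B.3 Tests with distinct zones

*Proof of Lemma 6.1.* Choose the maps $G_Z$ to be independent uniformly random injections, and put $\eta=\theta^\ell/(2n^3)$. Fix $j$, $T_1,\dots,T_r$ and $\sigma$ as in the statement. Let $B_t$ be the set of secrets that give the first $t$ prescribed responses, with $B_0=[R]$. Let $p_t=\theta$ if $\sigma_t=1$, and $p_t=1-\theta$ otherwise.

A test accepts exactly a $\theta$ fraction of $[n]\times\{0,1\}^b$. The zones are distinct, so the injection used by $T_t$ is independent of $B_{t-1}$. Given $B_{t-1}$, the size $|B_t|$ is therefore hypergeometric, with at most $R$ draws and mean $p_t|B_{t-1}|$. By Fact A.3,
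$$\Pr\bigl[\,|B_t|<p_t|B_{t-1}|-\eta R\,\bigr]\le\exp(-2\eta^2R)\le\exp(-n^{10}/2),$$
where the last step uses $(2n)^{2\ell}\le n^{3\ell}$.

There are at most $2nb(|U|+1)^z=\exp(O(n^7\log n))$ tests. So there are $\exp(O(n^8\log n))$ choices of $j$, $T_{1:r}$, $\sigma$ and $t$. By a union bound, for large $n$ some choice of injections avoids all these events. For that choice,
$$\frac{|B_r|}{R}\ge\prod_{t=1}^rp_t-n\eta.$$
Finally, $\prod_tp_t\ge\theta^\ell(1-\theta)^n\ge\theta^\ell/2$, so $n\eta\le n^{-2}\prod_tp_t$. ∎

### B.4 Inspected sites

*Proof of Lemma 6.2.* Put each site in each $C_j$ independently with probability $1/n$. By the Chernoff bound, some $C_j$ has more than $2|U|/n$ elements with probability at most $N\exp(-|U|/(3n))$.

The probability that there are $k$ sites and $k$ keys such that none of these sites lies in any of the corresponding sets is at most
$$(|U|N)^k\exp(-k^2/n)\le n^{15k}\,n^{-16k}=n^{-k}.$$
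For large $n$, the two probabilities sum to less than one. ∎
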